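\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Tight Communication Bounds for\\ Federated Instrumental Variable Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

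\begin{document}
\maketitle

\begin{abstract}
Federated instrumental variable (IV) analysis by the generalized method of moments trains a causal response together with a critic, which can be much larger. The existing algorithm uploads both in every round. We determine how much of this upload is necessary. For a linear response with $d$ parameters, $m$ moment conditions and a well-conditioned first stage of any strength, we find the minimax risk over all interactive protocols with $b$ uploaded bits per client. The result is tight up to constants once $b$ exceeds order $d$, apart from mild logarithmic side conditions. The risk is the smallest of three terms, attained by keeping the critics private, sharing a critic, and sharing the first stage. When instruments are weak at each client, there is a wide range of sample sizes in which pooled-data accuracy requires $\Omega(m)$ bits from each client, however many rounds are used. Beyond this range, feedback from the server reduces the cost by an amount that we determine. The lower bound holds for identically distributed Gaussian clients, and the upper bound allows heterogeneous clients with four moments.
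\end{abstract}

\section{Introduction}

Federated learning \citep{mcmahan} lets institutions fit a joint model while their records stay in place. Its scarce resource is usually the upload link. Instrumental variable (IV) analysis is a natural task for a federation, because instruments are often too weak to be useful at a single site.

For example, suppose that a group of hospitals studies the effects of a few dozen exposures, using many thousands of genetic variants as instruments. The answer is a short vector. The evidence for it is spread over all the variants, and no hospital has enough patients to learn which combinations of them are informative. Should the upload scale with the number of exposures or with the number of variants?

\citet{geetika} introduced federated IV analysis through the generalized method of moments (GMM) of \citet{hansen}. Their method, \textsc{FedDeepGMM}, distributes the game of \citet{bennett}, in which a response model plays against a critic that searches for violated moment conditions. The game is solved by federated gradient descent ascent (\textsc{FedGDA}), where every client uploads the parameters of both players in every round. Their consistency theorem requires the complexity of the critic class to be negligible at each client's own sample size. It gives no rate and does not count bits. We ask how far any federated method can improve on it in these respects. There are three difficulties.
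\begin{enumerate}[label=(\Alph*),leftmargin=*,itemsep=0pt]
\item The usual communication lower bounds charge for the dimension of the target. Here the target fits in one message, and the cost comes from the unknown first stage, which is the relation between instruments and treatment.
\item The server can send back whatever it learns about the first stage, and clients can use this to choose what they upload next.
\item The first stage need not be learned in full. A critic tracks only the one combination of moments that the current iterate violates.
\end{enumerate}

Let there be $N$ clients with $n$ records each, $d$ parameters, $m$ moment conditions and instrument strength $s$. Put $\lambda=ns$, $\Lambda=Nns$ and $r=\min\{n,d\}$. For an upload of $b$ bits per client, define $F=\min\{F_1,F_2,F_3\}$, where
\begin{equation}\label{eq:F}
F_1=1+\frac m\lambda,\qquad
F_2=\Big(1+\frac mb\Big)\Big(1+\frac m\Lambda\Big),\qquad
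F_3=1+\frac m\Lambda\Big(1+\frac{rm}b\Big).
\end{equation}
Our results are as follows.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For $b\ge d$, every protocol has worst-case mean squared error at least of order $\min\{1,dF/\Lambda\}$. This holds with any number of rounds, public randomness and an unlimited downlink (Theorem~\ref{thm:lower}).
\item A federated GMM algorithm attains this bound up to a constant when $b$ is at least of order $d+\log\log(Nnm)$ and $N$ is at least of order $\log n$. Each client uploads at most once (Theorem~\ref{thm:upper}).
\item Consistent estimation is therefore possible exactly when $dF/\Lambda\to0$. If $\lambda\ll m\le\Lambda$, the pooled rate $d/\Lambda$ is attainable exactly when $b$ is at least of order $\min\{m,rm^2/\Lambda\}$ (Corollary~\ref{cor:main}). In particular, an upload as large as the critic is necessary throughout $m\le\Lambda\le rm$.
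\end{enumerate}

\subsection{Related work}

Centralized estimation with many weak instruments is well understood \citep{bekker,chao,newey}. For one treatment, the variance is inflated by a factor of order $1+m/\Lambda$, and consistency needs $\Lambda/\sqrt m\to\infty$ \citep{mikusheva}. This is the limit $b\to\infty$ of \eqref{eq:F}. Our algorithm uses the sample splitting of \citet{angrist}. Its shared critic follows adversarial GMM \citep{lewis,bennett}, and its shared first stage follows two-stage methods such as that of \citet{hartford}.

Communication lower bounds for estimation were developed by \citet{zhang}, \citet{braverman}, \citet{bho} and \citet{acst}, among others. \citet{bo} bound the Fisher information of an interactive transcript by its mutual information with the data, and we use a Gaussian case of their argument. Applying such a bound with the first stage held fixed cannot produce the factor $F$ (Remark~\ref{rem:known}). For distributed signal detection, \citet{szabo} found the one-round rates, following \citet{act}; see also \citet{canonne}. When $d=1$, our consistency threshold has the same form as their public-coin detection boundary.

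The closest technical work is that of \citet{hadar} on two-party correlation estimation, which builds on \citet{liu}. Lemma~\ref{lem:gauss}(b) is the infinitesimal form of their symmetric strong data-processing inequality. \citet{girish} prove a related bound with martingales. We give a short direct proof that also covers many parties.

Relative to these works:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item to our knowledge, ours is the first communication lower bound for IV or GMM estimation;
\item the nuisance is a matrix, and a bit about this matrix is less useful than a bit about the residuals. This creates the regime $m\le\Lambda\le rm$, which is absent for a scalar treatment.
\end{enumerate}
Analyses of federated minimax optimization count gradient calls and rounds \citep{sharma,dvinskikh}. Our bounds count bits and put no restriction on local computation.

\section{Preliminaries}

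Clients $i\in[N]$ hold independent datasets $S^i$. Each consists of $n\ge2$ i.i.d.\ copies of a record $(Z^i,X^i,Y^i)\in\R^m\times\R^d\times\R$, where $m\ge d$. The coordinates of $Z^i$ are the moment functions evaluated at the instrument, and those of $X^i$ are features of the treatment. The law of a record may depend on $i$. The \emph{first stage} and the moment vector of client $i$ are
\[
A^i=\E[Z^i(X^i)^\top],\qquad \psi^i(\theta)=\E[Z^i(Y^i-\theta^\top X^i)].
\]
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Fix a constant $\kappa\ge40$ and let $s\in(0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

\begin{assumption}[Valid instruments]\label{as:1}
There is a $\theta_0$ with $\|\theta_0\|\le1$ such that $\E[Y^i-\theta_0^\top X^i\mid Z^i]=0$ for all $i$. Hence $\psi^i(\theta)=A^i(\theta_0-\theta)$.
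\end{assumption}

\begin{assumption}[Strength and dissimilarity]\label{as:2}
For all $i,j\in[N]$ and $w\in\R^d$, we have $\ip{A^iw}{A^jw}\ge s\|w\|^2$ and $\|A^iw\|^2\le\kappa s\|w\|^2$.
\end{assumption}

\begin{assumption}[Moments]\label{as:3}
For all $i$ and all unit vectors $u,w$, we have $\E\ip u{Z^i}^4\le\kappa^2$ and $\E\ip w{(X^i,Y^i)}^4\le\kappa^2$.
\end{assumption}

Since $-A^i$ is the mixed Hessian of the client's game below, Assumption~\ref{as:2} plays the role of the Hessian dissimilarity condition of \citet{geetika}. Up to constants, $\lambda=ns$ and $\Lambda=Nns$ are the signal strengths of one client and of the federation.

\begin{definition}[Protocol]
A \emph{$(b,D)$-protocol} has $Nb$ steps. In each step the server, based on all earlier replies, picks a client and sends it a binary query. The client replies with one bit, based on its dataset and its own conversation so far. Each client is picked exactly $b$ times. Every query lies in a prefix-free code determined by that client's conversation so far, and the queries to one client have total length at most $D\in[0,\infty]$. At the end the server outputs $\hat\theta$. All choices may depend on public coins independent of the data.
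\end{definition}

A code may consist of the empty word alone, so long messages are allowed, and short ones can be padded. The case $D=0$ gives one-shot protocols. The case $D=\infty$ lets the server forward every message to everyone. Any finite-precision implementation of \textsc{FedGDA}, with any local steps and compression, is a protocol whose $b$ is its upload summed over all rounds. We study
\[
\cR(b,D)=\inf_{(b,D)\text{-protocols}}\ \sup\ \E\|\hat\theta-\theta_0\|^2,
\]
where the supremum is over all federations satisfying Assumptions~\ref{as:1}--\ref{as:3}. The protocol may know $N,n,m,d,s$ and $\kappa$.

\section{Federated GMM with Limited Upload}\label{sec:method}

In this section we divide $Z^i$ by $\sqrt s$, so that the first stages have singular values of constant order. With a linear critic $\tau$ and identity weighting, the GMM game of client $i$ is
\[
U^i(\theta,\tau)=\tau^\top\psi^i(\theta)-\tfrac12\|\tau\|^2 .
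\]
The best response is $\tau=\psi^i(\theta)$, and the descent direction for $\theta$ is $(A^i)^\top\tau$. We estimate this product in three ways.

\subsection{Client-local estimates and quantization}

Given $\theta$, client $i$ computes the sample mean $\hat\psi^i$ of $Z(Y-\theta^\top X)$ on its first $\lfloor n/2\rfloor$ records. It computes the sample mean $\hat A^i$ of $ZX^\top$ on the remaining records.

Messages pass through a quantizer $Q$ that combines a random sketch with stochastic rounding, in the manner of \citet{alistarh} and \citet{suresh}. Let $k=\lfloor b/10\rfloor$. To quantize $x\in\R^p$, draw a fresh public $k\times p$ standard Gaussian matrix $\Gamma$. Let $j\ge0$ be the least integer such that $\rho=2^j/\sqrt n$ is at least $\|\Gamma x\|/\sqrt k$. Round each coordinate of $\Gamma x/\rho$ to an adjacent integer, independently and without bias, obtaining $z\in\mathbb Z^k$. The message is $(j,z)$, and the decoded value is $Q(x)=\rho\,\Gamma^\top z/k$. Matrices are quantized as vectors.

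\subsection{Three ways to compute a direction}

A step uses two disjoint groups $\cI,\cJ$ of $q$ clients that have not been used before. Each $j\in\cJ$ computes a vector $x_j\in\R^d$, and the server forms $v=q^{-1}\sum_{j\in\cJ}Q(x_j)$.
\begin{description}[leftmargin=1em,itemsep=2pt]
\item[Procedure 1 (private critics).] Set $x_j=(\hat A^j)^\top\hat\psi^j$. The group $\cI$ is idle.
\item[Procedure 2 (shared critic).] The server forms $\tau=q^{-1}\sum_{i\in\cI}Q(\hat\psi^i)$ and sends it to $\cJ$. Set $x_j=(\hat A^j)^\top\tau$.
\item[Procedure 3 (shared first stage).] The server forms $\tilde A=q^{-1}\sum_{i\in\cI}\tilde A^i$ and sends it to $\cJ$. Set $x_j=\tilde A^\top\hat\psi^j$. Here $\tilde A^i=Q(\hat A^i)$ if $n\ge d$. If $n<d$, then $\tilde A^i=Q(Z)Q(X)^\top$ for a single record of client $i$.
\end{description}

\subsection{The algorithm}

Write $F_a(q)$ and $F(q)$ for the quantities in \eqref{eq:F} with $q\lambda$ in place of $\Lambda$. For groups of size $q$, use Procedure~1 if $\lambda>m$ or $F_1=F(q)$. Otherwise use Procedure~3 if $b\le m$ and $q\lambda\ge rm$, and Procedure~2 in the remaining case. The server takes projected steps along $v$ with geometrically growing groups, a standard device in stochastic optimization \citep{friedlander}. Appendix~\ref{ap:alg} gives the pseudocode.

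\section{The Federated Minimax Risk}

\subsection{A lower bound for all protocols}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $N\ge1$, $b\ge d$ and $D\in[0,\infty]$,
\begin{align}
\cR(b,D)&\gtrsim\min\Big\{1,\ \frac d\Lambda F\Big\},\label{eq:lb1}\\
\cR(b,D)&\gtrsim\min\Big\{1,\ \frac d\Lambda\min\Big\{\frac m\lambda,\frac mb,\frac{dm}D\Big\}\Big\},\label{eq:lb2}
\end{align}
where $dm/0=\infty$. Both bounds hold even if all clients have the same Gaussian law.
\end{theorem}

The hard instances are generated backwards, from treatment and outcome to instrument. Let $B\in\R^{m\times d}$ have i.i.d.\ $\cN(0,\sigma^2)$ entries, where $\sigma^2=8s/m$. Given $B$ and $\theta$, draw every record independently as
\begin{equation}\label{eq:hard}
W=(X,Y)\sim\cN(0,I_{d+1}),\qquad Z\mid W\sim\cN(BO_\theta W,\,2I_m),\qquad
O_\theta=(I_d+\theta\theta^\top)^{-1/2}\,[\,I_d\ \ \theta\,].
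\end{equation}
The rows of $O_\theta$ are orthonormal and orthogonal to $(-\theta,1)$. Thus $\epsilon=Y-\theta^\top X$ is independent of $Z$. The treatment is endogenous, with $\E[X\epsilon]=-\theta$, and the law of $(X,Y)$ does not depend on $\theta$.

Fix a deterministic protocol and let $T\in\{0,1\}^{Nb}$ be the list of replies. Let $J(\theta)$ be $1/d$ times the trace of the Fisher information of $T$ about $\theta$, with $B$ integrated out. Our tool for bounding $J$ is the following lemma.

\begin{lemma}[Gaussian inner products]\label{lem:gauss}
Let $G_1,\dots,G_p$ be independent standard Gaussian vectors of the same dimension that are also conditionally independent given a random element $V$. Put $\mu_i=\E[G_i\mid V]$, and suppose that the mutual informations $I_i=I(G_i;V)$ are finite. Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E\|\mu_i\|^2\le2I_i$;
\item $\E\ip{G_i}{\mu_j}^2\le2(I_i+I_j)$ for $i\ne j$;
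\item $\E\big(\sum_{i<j}c_{ij}\ip{\mu_i}{\mu_j}\big)^2\le2\sum_{i<j}c_{ij}^2(I_i+I_j)$ for all real $c_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Information in a transcript]\label{prop:fisher}
In the model \eqref{eq:hard}, every deterministic $(b,D)$-protocol satisfies, for every $\theta$,
\begin{align}
J(\theta)&\lesssim\min\{\Lambda,\ \Lambda^2/m\},\label{eq:J1}\\
J(\theta)&\lesssim\frac\Lambda m\Big(\lambda+\frac{b\Lambda}m\Big),\label{eq:J2}\\
J(\theta)&\lesssim\frac\Lambda m\Big(\lambda+b+\min\Big\{\frac Dd,\frac{b\Lambda}{rm}\Big\}\Big).\label{eq:J3}
\end{align}
\end{proposition}

The main step is \eqref{eq:J3}. A client holds an $m$-dimensional vector $g$ of residual moments, of which only $B^\top g$ matters. With no knowledge of $B$, its $b$ bits convey a fraction of order $b/m$ of that part. Lemma~\ref{lem:gauss}(b) shows that each unit of information the client has about $B$ raises this fraction by at most order $1/(dm)$. We then bound the information about $B$ that the client can obtain from its own data and from all other clients. The proofs are in Appendices~\ref{ap:gauss}--\ref{ap:lower}.

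\begin{remark}
In all our hard instances $X\sim\cN(0,I_d)$. Projecting an estimated response onto the linear functions therefore cannot increase its $L^2$ error. So Theorem~\ref{thm:lower} also bounds the mean squared error of neural network estimators, over any model class that contains these instances.
\end{remark}

\subsection{A matching upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C_0=C_0(\kappa)$ such that, if $b\ge C_0(d+\log\log(Nnm))$ and $N\ge C_0\log n$, then Algorithm~\ref{alg} is a $(b,\infty)$-protocol with risk $\lesssim\min\{1,dF/\Lambda\}$. It uses $O(\log(Nn))$ rounds, and each client uploads at most once. Consequently,
\[
\cR(b,\infty)\asymp\min\Big\{1,\ \frac d\Lambda\min\{F_1,F_2,F_3\}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:upper}. Table~\ref{tab} shows the five regimes that a federation passes through as clients join.

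\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Total strength $\Lambda=N\lambda$ & Minimax risk & Attained by\\
\midrule
$\Lambda\le\lambda m/b$ & $dm/(\lambda\Lambda)$ & private critics\\
$\lambda m/b\le\Lambda\le m$ & $dm^2/(b\Lambda^2)$ & shared critic\\
$m\le\Lambda\le rm$ & $dm/(b\Lambda)$ & shared critic\\
$rm\le\Lambda\le rm^2/b$ & $drm^2/(b\Lambda^2)$ & shared first stage\\
$rm^2/b\le\Lambda$ & $d/\Lambda$ & shared first stage\\
\bottomrule
\end{tabular}
\caption{The order of $\cR(b,\infty)$ for $\lambda\le b\le m$, under the conditions of Theorem~\ref{thm:upper}. Entries are to be capped at $1$.}\label{tab}
\end{table}

\begin{corollary}[Consistency and pooled accuracy]\label{cor:main}
Consider a sequence of problems satisfying the conditions of Theorem~\ref{thm:upper}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cR(b,\infty)\to0$ if and only if $dF/\Lambda\to0$.
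\item Suppose that $\lambda/m\to0$, $\Lambda\ge m$ and $d/\Lambda\to0$. Then $\cR(b,\infty)=O(d/\Lambda)$ if and only if $b=\Omega(\min\{m,rm^2/\Lambda\})$. Moreover, $\cR(b,D)=O(d/\Lambda)$ requires $b+D/d=\Omega(m)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate. In (b), $F_1\to\infty$, so the risk is $O(d/\Lambda)$ exactly when $\min\{F_2,F_3\}=O(1)$. Since $\Lambda\ge m$, we have $F_2\asymp1+m/b$ and $F_3\asymp1+rm^2/(b\Lambda)$. The last claim follows from \eqref{eq:lb2}.
\end{proof}

\begin{remark}
With a linear critic, \textsc{FedGDA} uploads $d+m$ numbers per round. In the setting of Corollary~\ref{cor:main}(b) with $\Lambda\le rm$, no modification can reduce the total upload to $o(m)$ bits and keep the pooled rate. The loss can be severe. Take $s=1$, $n=d$ and $m=Nd$. With unlimited upload the risk is of order $1/N$. For budgets $b\le m$ covered by Theorem~\ref{thm:upper}, it is of order $d/b$, whatever the value of $N$.
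\end{remark}

\begin{remark}\label{rem:known}
The cost is due to the unknown first stage. If the clients have a common known first stage $A$, they can replace $Z$ by its $d$ coordinates in the range of $A$. Theorem~\ref{thm:upper} with $m=d$ then gives risk $O(d/\Lambda)$ at the smallest budget it allows. The same holds for supervised regression, where $Z=X$.
\end{remark}

\section*{An Open Problem}

Our upper bound uses an unlimited downlink. Inequality \eqref{eq:lb2} shows that a downlink much shorter than $dm$ bits cannot replace a long upload when clients are weak, but we have not determined $\cR(b,D)$ for finite $D$. We also leave open budgets $b<d$, and first stages whose singular values decay, as they do in nonparametric IV regression. In the latter case different parts of the spectrum may call for different procedures.

\appendix
\begin{center}\LARGE\textsc{Appendix}\end{center}

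\section{Algorithm Description}\label{ap:alg}

Let $C_1\ge2$ be the constant of Lemma~\ref{lem:direction} below. Set
\[
\eta=1/C_1,\qquad \gamma=(1-\eta)^{1/4},\qquad t_*=\lceil\eta^{-1}\log(Nn)\rceil,\qquad
q_t=\lceil(1-\gamma)\gamma^{t_*-t}N/4\rceil .
\]

\begin{algorithm}[H]
\caption{Federated GMM with $b$ uploaded bits per client}\label{alg}
\begin{algorithmic}[1]
\State \textbf{if} $\Lambda<1$ \textbf{then return} $0$
\State each client divides its instruments by $\sqrt s$; the server sets $\theta_1\gets0$
\For{$t=1,\dots,t_*$}
\State choose disjoint groups $\cI,\cJ$ of $q_t$ unused clients and send them $\theta_t$
\State compute $v_t$ by the procedure that Section~\ref{sec:method} selects for $q=q_t$
\State $\theta_{t+1}\gets$ the projection of $\theta_t+\eta v_t$ onto the unit ball
\EndFor
\State \textbf{return} $\theta_{t_*+1}$
\end{algorithmic}
\end{algorithm}

A quantization \emph{overflows} if its exponent $j$ is at least $2^k$. In that case the client sends $(j,z)=(0,0)$. Everything the server sends is a function of earlier replies and public coins, so it can be conveyed exactly by forwarding those replies.

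\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{ap:gauss}

Let $\ell$ be the dimension and $\Sigma_i=\operatorname{Cov}(G_i\mid V)$. A Gaussian maximizes entropy for a given covariance. Applying this to the conditional law of $G_i$ gives
\[
2I_i\ge\E\big[\|\mu_i\|^2+\tr\Sigma_i-\ell-\log\det\Sigma_i\big].
\]
Every positive definite $\ell\times\ell$ matrix $M$ satisfies $\tr M\ge\ell+\log\det M$, which proves (a). Since $\E[\|\mu_i\|^2+\tr\Sigma_i]=\ell$, the display also gives $-\E\log\det\Sigma_i\le2I_i$. Taking $M=\Sigma_i^{1/2}\Sigma_j\Sigma_i^{1/2}$, we obtain
\begin{equation}\label{eq:trace}
\ell-\E\tr(\Sigma_i\Sigma_j)\le2(I_i+I_j).
\end{equation}

Put $\bar G_i=G_i-\mu_i$. Given $V$, the two terms of $\ip{G_i}{G_j}=\ip{G_i}{\mu_j}+\ip{G_i}{\bar G_j}$ are orthogonal. The second has conditional second moment $\tr((\Sigma_i+\mu_i\mu_i^\top)\Sigma_j)\ge\tr(\Sigma_i\Sigma_j)$. Since $\E\ip{G_i}{G_j}^2=\ell$, part (b) follows from \eqref{eq:trace}.

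For (c), expand $\sum_{i<j}c_{ij}\ip{G_i}{G_j}$ into the term $\sum_{i<j}c_{ij}\ip{\mu_i}{\mu_j}$, a term linear in the $\bar G_i$, and the terms $c_{ij}\ip{\bar G_i}{\bar G_j}$. These are mutually orthogonal given $V$. Taking second moments,
\[
\ell\sum_{i<j}c_{ij}^2\ \ge\ \E\Big(\sum_{i<j}c_{ij}\ip{\mu_i}{\mu_j}\Big)^2+\sum_{i<j}c_{ij}^2\,\E\tr(\Sigma_i\Sigma_j).
\]
Now apply \eqref{eq:trace}. \qed

\subsection{Proof of Proposition~\ref{prop:fisher}}

We first record the standard product structure of protocols. Let $T_i$ be the conversation of client $i$, including queries and replies. It is a function of $T$.

\begin{lemma}\label{lem:rect}
Fix a deterministic $(b,D)$-protocol.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If each $S^i$ is a function of a random element $R_i$, and $R_1,\dots,R_N$ are independent, then they are conditionally independent given $T$, and $I(R_i;T)\le b$.
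\item The event $\{T_i=t\}$ is the intersection of an event determined by $S^i$ and an event determined by the other datasets. The list $T$ is a function of $T_i$ and the other datasets.
\item $T_i$ takes at most $2^b$ values when the other datasets are fixed, and at most $2^D$ values when $S^i$ is fixed.
\end{enumerate}
\end{lemma}
\begin{proof}
A list $t$ occurs exactly when every client answers its queries as $t$ prescribes. This is a product event, which gives conditional independence. When the other datasets are fixed, the $b$ replies of client $i$ determine the whole run. Hence $I(R_i;T)\le I(R_i;T\mid(R_j)_{j\ne i})\le b$, and the second claim of (b) and the first claim of (c) follow too. Next, $T_i=t$ holds exactly when client $i$ answers the queries of $t$ as recorded and the rest of the system, fed those answers, asks those queries. Finally, when $S^i$ is fixed, the concatenated queries determine $T_i$. They form a prefix-free set of words of length at most $D$.
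\end{proof}

\paragraph{Step 1: reduction to $\theta=0$.}
Given $B$ and all the $W$'s, the instruments are Gaussian with fixed covariance and a mean that is smooth in $\theta$, with integrable derivative. So $\Pr_\theta(T=t)$ is continuously differentiable and can be differentiated under the expectation. The laws of the data are mutually absolutely continuous, so the support of $T$ does not depend on $\theta$.

The rows of $BO_\theta$ are i.i.d.\ $\cN(0,\sigma^2(I_{d+1}-\nu\nu^\top))$, where $\nu=\nu(\theta)=(-\theta,1)/\sqrt{1+\|\theta\|^2}$. This description defines a model for every unit vector $\nu$. Applying an orthogonal matrix $P$ to every $W$ turns the model for $\nu$ into the model for $P\nu$, and clients can apply $P$ locally. Hence the trace of the Fisher information on the sphere at $\nu(\theta)$ equals that of another $(b,D)$-protocol at $\nu(0)$. The derivative of $\theta\mapsto\nu(\theta)$ has norm at most $1$, and at $0$ it is an isometry onto the tangent space. It therefore suffices to bound $J(0)$ for every protocol.

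\paragraph{Step 2: the score.}
From now on $\theta=0$. Stack the records of client $i$ as $\bX^i\in\R^{n\times d}$, $\bY^i\in\R^n$ and $\bZ^i\in\R^{n\times m}$. Split the noise into two independent standard Gaussian matrices:
\[
\bZ^i=\tilde\bZ^i+\Omega^i,\qquad \tilde\bZ^i=\bX^iB^\top+\Xi^i .
\]
All of $B,\bX^i,\bY^i,\Xi^i,\Omega^i$ are independent. Put $y_i=\|\bY^i\|$ and $g_i=(\Omega^i)^\top\bY^i/y_i$. Given the $W$'s, the $g_i$ are independent standard Gaussian vectors in $\R^m$.

Since $O_\theta=[I_d\ \theta]+O(\|\theta\|^2)$, the score of $B$ and the full data is $\frac12\sum_iB^\top(\Xi^i+\Omega^i)^\top\bY^i$. Given $B$ and the data, $\Omega^i$ has mean $(\Xi^i+\Omega^i)/2$. The score of $T$ is thus
\begin{equation}\label{eq:score}
\mathcal S=\E[B^\top g\mid T],\qquad g=\sum_iy_ig_i,\qquad\text{and}\qquad dJ(0)=\E\|\mathcal S\|^2 .
\end{equation}

\paragraph{Step 3: proof of \eqref{eq:J1}.}
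By Jensen's inequality, $J(0)\le Nnm\sigma^2=8\Lambda$.

For the other bound, fix $l\in[d]$. Let $B_l$ and $\bX^j_l$ denote $l$-th columns, and put
\[
a_j=\|\bX^j_l\|,\qquad h_j=(\Xi^j)^\top\bX^j_l/a_j,\qquad h=\sum_ja_jh_j .
\]
Given the $W$'s, everything is jointly Gaussian. Both $B_l$ and $\sigma^2h$ have cross-covariance $\sigma^2\bX^j_{pl}I_m$ with row $p$ of $\tilde\bZ^j$. Hence $B_l-\sigma^2h$ is centered and independent of all $\tilde\bZ^j$ and $\Omega^j$, and so of $(T,g)$. It follows that
\begin{equation}\label{eq:stein}
\mathcal S_l=\sigma^2\,\E\Big[\sum_{i,j}y_ia_j\ip{g_i}{h_j}\ \Big|\ T\Big].
\end{equation}
Jensen's inequality gives $\E\mathcal S_l^2\le\sigma^4N^2n^2m=64\Lambda^2/m$.

\paragraph{Step 4: proof of \eqref{eq:J2}.}
The sum of the terms with $i=j$ in \eqref{eq:stein} has second moment $Nn^2m$. The sum of the other terms is four times the average, over all subsets $K\subseteq[N]$, of
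\[
H_K=\sum_{i\in K,\ j\notin K}y_ia_j\ip{g_i}{h_j}.
\]
Condition on $B$ and the $W$'s. Lemma~\ref{lem:rect}(a) applies with $R_i=(\Xi^i,\Omega^i)$. So Lemma~\ref{lem:gauss}(c) applies with $V=T$, with $G_i=g_i$ for $i\in K$ and $G_j=h_j$ for $j\notin K$, and with every $I_i\le b$. Removing the conditioning by Jensen's inequality,
\[
\E\big(\E[H_K\mid T]\big)^2\le4b\sum_{i\in K,\ j\notin K}\E[y_i^2a_j^2]\le bN^2n^2 .
\]
Therefore $\E\mathcal S_l^2\le2\sigma^4(Nn^2m+16bN^2n^2)\lesssim\Lambda\lambda/m+b\Lambda^2/m^2$.

\paragraph{Step 5: reduction of \eqref{eq:J3} to one client.}
Condition on all the $\bY^i$. The bounds on single clients below do not depend on their values. Let $u_i=\E[g_i\mid T,B]$. Given $B$, Lemma~\ref{lem:rect}(a) applies with $R_i=(\bX^i,\Xi^i,\Omega^i)$. So for $i\ne j$,
\[
\E\big[\ip{B^\top u_i}{B^\top u_j}\mid B\big]=\E\big[\ip{B^\top g_i}{B^\top g_j}\mid B\big]=0,
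\]
and consequently
\begin{equation}\label{eq:sum}
\E\big\|\E[B^\top g\mid T,B]\big\|^2=\sum_iy_i^2\,\E\|B^\top u_i\|^2 .
\end{equation}

Fix $i$ and define
\[
L=(\bX^i,\tilde\bZ^i),\qquad M=\big(B,L,(R_j)_{j\ne i}\big),\qquad V=(L,T_i).
\]
The matrix $\Omega^i$ is independent of $M$. Given $L$, the dataset $S^i$ is a function of $\Omega^i$, and the other datasets are functions of $M$. By Lemma~\ref{lem:rect}(b), $\Omega^i$ and $M$ are conditionally independent given $V$, and $(T,B)$ is a function of $(V,M)$. Hence $u_i=\E[\mu\mid T,B]$, where $\mu=\E[g_i\mid V]$.

Apply Jensen's inequality, and then Lemma~\ref{lem:gauss}(b) to each pair $(B_l/\sigma,g_i)$. The columns of $B$ are independent, so $\sum_lI(B_l;V)\le I(B;V)$. Also $I(g_i;V)\le I(\Omega^i;T_i\mid M)\le b$ by Lemma~\ref{lem:rect}(c). Thus
\begin{equation}\label{eq:one}
\E\|B^\top u_i\|^2\le\sum_{l=1}^d\E\ip{B_l}\mu^2\le2\sigma^2\big(db+I(B;V)\big).
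\end{equation}

\paragraph{Step 6: what a client can learn about the first stage.}
Since $\Omega^i$ is independent of $(B,L)$,
\[
I(B;V)\le I(B;L)+I(B;T_i\mid L,\Omega^i).
\]
Comparing the law of $\tilde\bZ^i$ given $(B,\bX^i)$ with a standard Gaussian gives
\[
I(B;L)\le\tfrac12\E\|\bX^iB^\top\|_F^2=\tfrac12ndm\sigma^2=4d\lambda .
\]
The second term is at most $D$ by Lemma~\ref{lem:rect}(c). It is also at most $I(B;T\mid\mathcal C)$, where $\mathcal C=(L,\Omega^i,(\bX^j)_{j\ne i})$, because $(\bX^j)_{j\ne i}$ is independent of $(B,L,\Omega^i)$.

Condition on $\mathcal C$. Then $S^i$ is fixed, and $B$ is Gaussian with covariance at most $\sigma^2I_{md}$. The logarithmic Sobolev inequality \citep{gross} for such a measure states that
\[
\E[f\log f]-\E f\log\E f\le\frac{\sigma^2}2\,\E\frac{\|\nabla f\|_F^2}f
\]
for smooth positive $f$. As in \citet{aras}, we use it to pass from Fisher information to mutual information. Apply it to $f_t(B)=\Pr(T=t\mid B,\mathcal C)$, which is either positive or identically zero, and sum over $t$. The left sides add up to the mutual information between $B$ and $T$. On the right,
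\[
\nabla\log f_t(B)=\sum_{j\ne i}\E[\Xi^j\mid T=t,B,\mathcal C]^\top\bX^j .
\]
Given $(B,\mathcal C)$, these summands are uncorrelated functions of $T$, by the argument of Step~5. Lemmas~\ref{lem:gauss}(a) and~\ref{lem:rect}(a) bound the second moment of the $j$-th one by $2b\|\bX^j\|^2$. We have $\E\|\bX^j\|^2\lesssim n+d$ by \eqref{eq:ds} below, and $(n+d)/n\le2d/r$. Averaging over $\mathcal C$,
\[
I(B;T\mid\mathcal C)\lesssim\sigma^2Nb(n+d)\lesssim\frac{db\Lambda}{rm}.
\]
Thus $I(B;V)\lesssim d\lambda+\min\{D,db\Lambda/(rm)\}$. Insert this into \eqref{eq:one} and \eqref{eq:sum}, and average over the $\bY^i$. Since $\sigma^2\sum_i\E y_i^2=8\Lambda/m$, Jensen's inequality and \eqref{eq:score} give \eqref{eq:J3}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We use two known facts. First, a $p\times p'$ standard Gaussian matrix $G$ with $p\ge p'$ satisfies
\begin{equation}\label{eq:ds}
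\Pr\big(\text{some singular value of $G$ differs from $\sqrt p$ by more than $\sqrt{p'}+t$}\big)\le2e^{-t^2/2}
\end{equation}
\citep[Theorem II.13]{ds}. Second, give $\theta$ the prior density $\prod_la^{-1}\cos^2(\pi\theta_l/(2a))$ on $[-a,a]^d$. If the trace of the Fisher information is at most $d\bar J$ on this cube, then the van Trees inequality \citep{gill} bounds the Bayes risk below by $d/(\bar J+\pi^2/a^2)$. We always take $a^2=\min\{1/d,1/\bar J\}$. Then the cube lies in the unit ball, and the Bayes risk is at least $da^2/11$. This bound holds for each value of the public coins, so it holds for randomized protocols.

\paragraph{Case 1: $m\ge200d$.}
Use the model \eqref{eq:hard}. Call $B$ \emph{good} if its singular values lie in $[\sqrt{2s},\sqrt{18s}]$. By \eqref{eq:ds} with $t=\sqrt m/4$, it fails to be good with probability at most $2e^{-m/32}<1/100$.

Let $B$ be good and $\|\theta\|\le1$. Assumption~\ref{as:1} was checked in Section~\ref{sec:lower}. The first stage is $B(I_d+\theta\theta^\top)^{-1/2}$, and its squared singular values lie in $[s,18s]$. For unit $u$ we have $\Var\ip uZ\le20$, so $\E\ip uZ^4\le1200\le\kappa^2$. Hence all three assumptions hold.

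Let $\bar J$ be the smallest of the bounds in Proposition~\ref{prop:fisher}. We may project $\hat\theta$ onto the cube, after which the loss is at most $4da^2$. Discarding the bad matrices,
\[
\cR(b,D)\ge da^2\Big(\frac1{11}-\frac4{100}\Big)\ge\frac1{20}\min\Big\{1,\frac d{\bar J}\Big\}.
\]
Now \eqref{eq:lb2} follows from \eqref{eq:J3}. For \eqref{eq:lb1}, Proposition~\ref{prop:fisher} gives $\Lambda/\bar J\gtrsim H$, where
\[
H=\max\Big\{1,\ \frac m\Lambda,\ \min\Big\{\frac m\lambda,\frac{m^2}{b\Lambda}\Big\},\ \min\Big\{\frac m\lambda,\frac mb,\frac{rm^2}{b\Lambda}\Big\}\Big\}.
\]
On the other hand,
\[
F\le1+\frac m\Lambda+\min\Big\{\frac m\lambda,\ \frac mb+\frac{m^2}{b\Lambda},\ \frac{rm^2}{b\Lambda}\Big\}.
\]
The last minimum is at most twice the third entry of $H$ if $\Lambda\le m$, and at most twice the fourth entry if $\Lambda>m$. So $F\le4H$, which proves \eqref{eq:lb1}.

\paragraph{Case 2: $m<200d$.}
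Here $m/b\le200$ and $F\le F_2\lesssim1+d/\Lambda$. So it suffices to prove $\cR(b,D)\gtrsim\min\{1,d/\Lambda\}$. Fix $B$ with $B^\top B=sI_d$. Let $(X,Y)\sim\cN(0,I_{d+1})$ and $Z\mid(X,Y)\sim\cN(B(X+\theta Y),I_m)$. Then $Y-\theta^\top X$ is independent of $Z$, the first stage is $B$, and $\Var\ip uZ\le3$ for unit $u$. The assumptions therefore hold. The full data have Fisher information $\Lambda I_d$, and the van Trees bound with $\bar J=\Lambda$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

If $\Lambda<1$, the output $0$ has risk at most $1$, as required. So let $\Lambda\ge1$. For large $C_0$ we have $k\ge d$ and $k\asymp b$. After rescaling the instruments,
\[
\ip{A^iw}{A^jw}\ge\|w\|^2,\qquad\|A^i\|^2\le\kappa,\qquad\E\ip u{Z^i}^4\le\kappa^2/s^2\quad\text{for unit }u.
\]
We first analyze the ideal algorithm, in which exponents of any size can be sent. Overflow is treated at the end.

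\begin{lemma}\label{lem:Q}
For fixed $x$ and unit $u$, we have $\E Q(x)=x$ and $\Var\ip u{Q(x)}\le(5\|x\|^2+1/n)/k$. Without overflow, the message fits in $5k$ bits.
\end{lemma}
\begin{proof}
Given $\Gamma$, the mean of $Q(x)$ is $\Gamma^\top\Gamma x/k$. This has mean $x$ and variance at most $2\|x\|^2/k$ in the direction $u$. Rounding adds at most $\E[\rho^2\|\Gamma u\|^2]/(4k^2)$ to the variance. We have $\rho^2\le1/n+4\|\Gamma x\|^2/k$ and $\E[\|\Gamma x\|^2\|\Gamma u\|^2]\le3k^2\|x\|^2$. So the added variance is at most $(3\|x\|^2+1/n)/k$.

For the length, $\|z\|_1\le\sqrt k\,\|\Gamma x\|/\rho+k\le2k$. Coding each coordinate by a sign bit, its absolute value in unary and a stop bit takes at most $4k$ bits in all. The exponent takes $k$ bits.
\end{proof}

A client sends at most two such messages, so it stays within its budget.

Call a random matrix or vector $M$ \emph{$\alpha$-accurate} if $\Var(u^\top Mw)\le\alpha$ for all unit $u,w$. If such an $M$ has $p$ entries, then $\E\|M\|_F^2\le\|\E M\|_F^2+p\alpha$. By Lemma~\ref{lem:Q}, $Q(M)$ has the same mean as $M$ and has accuracy
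\begin{equation}\label{eq:acc}
\alpha+(5\,\E\|M\|_F^2+1/n)/k .
\end{equation}

\begin{lemma}\label{lem:direction}
There is a constant $C_1=C_1(\kappa)\ge2$ with the following property. Let $\|\theta\|\le1$, $\Delta=\theta_0-\theta$ and $q\ge1$. Then the selected procedure returns a $v$ with
\[
\ip\Delta{\E v}\ge\|\Delta\|^2,\qquad
\E\|v\|^2\le C_1\big(\|\Delta\|^2+\mathcal V(q)\big),\qquad\text{where }\mathcal V(q)=\frac{dF(q)}{q\lambda}.
\]
\end{lemma}
\begin{proof}
In each procedure, $x_j$ is a product of two independent unbiased factors. So $\E v$ is an average of vectors $(A^i)^\top A^j\Delta$, which gives the first claim.

By the Cauchy--Schwarz inequality and the moment bounds, $\hat A^i$ and $\hat\psi^i$ are $O(1/\lambda)$-accurate. More generally, let $M\in\R^{m\times d}$ be $\alpha$-accurate with $\|\E M\|^2\le\kappa$. Let $\phi\in\R^m$ be independent of $M$ and $\beta$-accurate, with $\|\E\phi\|^2\le\kappa\|\Delta\|^2$. Conditioning on $\phi$,
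\begin{equation}\label{eq:prod}
\E\|M^\top\phi\|^2\le\E\|(\E M)^\top\phi\|^2+d\alpha\,\E\|\phi\|^2
\lesssim\Phi(\alpha,\beta):=(1+d\alpha)\|\Delta\|^2+d\beta(1+m\alpha).
\end{equation}
Let $\bar x$ be the average of the $x_j$. Since $k\ge d$, Lemma~\ref{lem:Q} gives
\begin{equation}\label{eq:v}
\E\|v\|^2\le\E\|\bar x\|^2+\frac5q\max_j\E\|x_j\|^2+\frac1{qn}.
\end{equation}
The last term is at most $\mathcal V(q)$. We bound the other two for each procedure, using $\|\Delta\|\le2$.

\emph{Procedure 1.} The $x_j$ are independent, so $\E\|\bar x\|^2\le\kappa^2\|\Delta\|^2+\max_j\E\|x_j\|^2/q$. By \eqref{eq:prod}, $\E\|x_j\|^2\lesssim\Phi(1/\lambda,1/\lambda)\lesssim\|\Delta\|^2+dF_1/\lambda$. Hence $\E\|v\|^2\lesssim\|\Delta\|^2+dF_1/(q\lambda)$.

\emph{Procedure 2.} Here $\lambda\le m$, so $\E\|\hat\psi^i\|^2\lesssim m/\lambda$. By \eqref{eq:acc}, $\tau$ is $O(\beta)$-accurate with $\beta=(1+m/b)/(q\lambda)$. The average of the $\hat A^j$ is $O(1/(q\lambda))$-accurate, and $\Phi(1/\lambda,\beta)/q\le\Phi(1/(q\lambda),\beta)$. Thus
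\[
\E\|v\|^2\lesssim\Phi\Big(\frac1{q\lambda},\beta\Big)\lesssim\|\Delta\|^2+\frac{dF_2(q)}{q\lambda}.
\]

\emph{Procedure 3.} Here $\lambda\le m$, $b\le m$ and $q\lambda\ge rm$. If $n\ge d$, then $\E\|\hat A^i\|_F^2\lesssim dm/\lambda$, and \eqref{eq:acc} shows that $\tilde A^i$ is $O(dm/(b\lambda))$-accurate. If $n<d$, the two quantizations are independent given the record. Lemma~\ref{lem:Q} and the Cauchy--Schwarz inequality then give, for unit $u,w$,
\[
\E(u^\top\tilde A^iw)^2\le\E\Big[\Big(\ip uZ^2+\frac{5\|Z\|^2+1}k\Big)\Big(\ip wX^2+\frac{5\|X\|^2+1}k\Big)\Big]
\lesssim\frac1s\Big(1+\frac mk\Big)\Big(1+\frac dk\Big)\lesssim\frac{nm}{b\lambda}.
\]
In both cases $\tilde A$ is $O(\alpha)$-accurate with $\alpha=rm/(bq\lambda)$, and $d\alpha\le d/b\le1$. Since $\Phi(\alpha,1/\lambda)/q\le\Phi(\alpha,1/(q\lambda))$,
\[
\E\|v\|^2\lesssim\Phi\Big(\alpha,\frac1{q\lambda}\Big)\lesssim\|\Delta\|^2+\frac{dF_3(q)}{q\lambda}.
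\]

It remains to check that the factor of the selected procedure is at most $2F(q)$. If $\lambda>m$, then $F_1\le2$. If $q\lambda\ge rm$, then $F_3(q)\le F_2(q)$. If $q\lambda<rm$ or $b>m$, then $F_2(q)\le2F_3(q)$. These cases cover the selection rule.
\end{proof}

\paragraph{The iteration.}
For large $C_0$, the condition $N\ge C_0\log n$ gives $t_*\le N/4$. The algorithm then uses $2\sum_tq_t\le N/2+2t_*\le N$ clients and at most $2t_*$ rounds. The data used at step $t$ are independent of $\theta_t$. Projection does not increase the distance to $\theta_0$. So $e_t=\E\|\theta_t-\theta_0\|^2$ satisfies
\[
e_{t+1}\le(1-2\eta+C_1\eta^2)e_t+C_1\eta^2\mathcal V(q_t)=\gamma^4e_t+\eta\mathcal V(q_t).
\]
For $q\le N$ we have $F(q)\le(N/q)F$, and hence $\mathcal V(q)\le(N/q)^2dF/\Lambda$. It follows that
\[
e_{t_*+1}\le(1-\eta)^{t_*}+\frac{16\eta}{(1-\gamma)^2}\cdot\frac{dF}\Lambda\sum_{t=1}^{t_*}\gamma^{2(t_*-t)}
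\lesssim\frac1{Nn}+\frac{dF}\Lambda\lesssim\frac{dF}\Lambda .
\]

\paragraph{Overflow.}
Since $\Lambda\ge1$, we have $1/\lambda\le N$ and $1/s\le Nn$. The bounds above show that each of the at most $2N$ vectors quantized by the ideal algorithm has $\E\|x\|^2\lesssim(Nnm)^6$. An overflow implies $\|\Gamma x\|^2/k>4^{2^k-1}/n$. By Markov's inequality, the probability of any overflow is $\lesssim(Nnm)^7\,4^{-2^k}$. For large $C_0$, the condition on $b$ makes this at most $1/(Nn)$.

Outside this event the real and ideal algorithms agree, and their loss is always at most $4$. The real algorithm therefore has risk $\lesssim\min\{1,dF/\Lambda\}$. Theorem~\ref{thm:lower} gives the matching lower bound. \qed

\end{document}
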